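# The Hoffman Constant of the One-Bit Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dithered one-bit samples confine a signal to a random polyhedron, and Kaczmarz-type solvers converge at a speed set by its Hoffman constant. We determine this constant up to constant factors. For a fixed signal with $d$ degrees of freedom, $n\gtrsim d$ sub-Gaussian sensing matrices and any number $m$ of threshold sequences, it is of order $d^{-1/2}$, as for a box whose normals have length $\sqrt d$. The same holds under a rank constraint when the smallest nonzero singular value of the signal is well above the resolution $d/(mn)$. Consequently, near the feasible set, the randomized Kaczmarz algorithm contracts by $1-\Theta(1/(mn))$ per step. Its rank-truncated version for $n_1\times n_2$ matrices contracts by $1-\Theta(d/(n_1n_2mn))$. A different step normalization removes the factor $d/(n_1n_2)$. With a small margin and a warm start, it produces an exactly consistent low-rank matrix in $O(\log d)$ passes over the data.

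## I. Introduction

A low-rank matrix can be recovered from far fewer linear measurements than it has entries [1], and singular value projection (SVP) [2] is one of the simplest ways to do so. When converters must be fast and cheap, each measurement may be reduced to a comparison with a threshold. Random thresholds, or dithers, preserve the norm of the signal [3] and make non-Gaussian sensing possible [4]. Each bit is then a linear inequality, and together the bits confine the signal to the *one-bit polyhedron*.

The accuracy available from these bits is well understood. Foucart and Lynch [5] gave guarantees for low-rank matrices using thresholding and semidefinite programming. Chen and Yuan [6] showed that projected gradient descent attains error $d/n$, up to logarithmic factors, from $n$ bits of a signal with $d$ degrees of freedom. For a fixed unstructured signal, bounds without logarithms are known in closely related models [7], [8]. Rangan and Goyal [9] studied row-by-row projection with a fresh sample at every step. These results bound the distance to the signal. They do not say how quickly an algorithm that reuses its samples reaches the polyhedron.

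Yeganegi, Eamaz and Soltanalian [10] (see also [11]) solve the inequalities with the randomized Kaczmarz algorithm (RKA). They follow every step with SVP and call the method SVP-RKA. They state a linear rate governed by the scaled condition number of the sensing operator, which does not change when threshold sequences are added. This is the right parameter for equations [12]. For inequalities, the theorem of Leventhal and Lewis [13] involves the *Hoffman constant* [14] instead, which compares the distance to the feasible set with the size of the violations. One thin corner makes this constant large, and a random polyhedron has many corners. We therefore ask: *what is the Hoffman constant of the one-bit polyhedron, and what is the true linear rate of SVP-RKA?*

General formulas for Hoffman constants are combinatorial [15]. Robinson's interior-point bound [16] loses a polynomial factor in the dimension here. Error bounds for other random problems, such as smoothed zero-sum games [17], are also polynomial. For nonconvex constraints, general theory gives local linear convergence of projection methods in terms of a regularity constant [18], without supplying its value. We know of no earlier determination of this constant for the one-bit polyhedron.

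In this paper, we show that the polyhedron of a fixed signal has, with high probability, no thin corners, however many samples are taken. Section II sets up the problem and the algorithms. Section III proves the sharp error bound, matching upper and lower bounds on the convergence rate, and a guarantee of exact consistency. Section IV compares these results with earlier bounds and describes their limits. Section V concludes.

*Notation:* We write $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$. The symbol $\|\cdot\|$ denotes the Frobenius or Euclidean norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_\star$ denote the spectral and nuclear norms. The $r$th singular value is $\sigma_r(\cdot)$, and $P_r$ returns a best approximation of rank at most $r$. The set $\mathcal W$ consists of the unit-norm matrices of rank at most $2r$, and $\|B\|_\circ=\max_{W\in\mathcal W}\langle B,W\rangle$. Thus $\|B\|_\circ^2$ is the sum of the $2r$ largest squared singular values. We put $(x)^+=\max\{x,0\}$ and $[n]=\{1,\dots,n\}$. The positive constants $c,C$ depend only on the sub-Gaussian parameter $K$ below and may change between occurrences. The relation $a\asymp b$ means $cb\le a\le Cb$.

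## II. Problem Formulation

Section II-A describes the sampling model, Section II-B defines the Hoffman constant, and Section II-C presents the algorithms.

### A. One-Bit Polyhedron With Multiple Thresholds

Let $\mathcal M$ be the set of $n_1\times n_2$ matrices of rank at most $r$, and fix $X\in\mathcal M$ with $\|X\|\le1$. The entries of $A_1,\dots,A_n$ are independent, with mean zero, variance one and sub-Gaussian norm at most $K$. The thresholds $\tau_j^{(\ell)}$ are standard normal, independent of each other and of the $A_j$. We observe

$$s_j^{(\ell)}=\operatorname{sgn}\big(y_j-\tau_j^{(\ell)}\big),\qquad y_j=\langle A_j,X\rangle,\qquad j\in[n],\ \ell\in[m].\tag{1}$$

Define the slacks $b_j^{(\ell)}=|y_j-\tau_j^{(\ell)}|$ and $b_j=\min_\ell b_j^{(\ell)}$. Almost surely the slacks are positive and the thresholds are distinct. Since the normal density is below $1/2$,

$$\Pr\{b_j\le u\mid A_j\}\le mu,\qquad u\ge0.\tag{2}$$

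The violation of constraint $(j,\ell)$ at a matrix $Z$ is

$$\lambda_j^{(\ell)}(Z)=\Big(s_j^{(\ell)}\big(\tau_j^{(\ell)}-\langle A_j,Z\rangle\big)+\gamma\Big)^+=\Big(-s_j^{(\ell)}\langle A_j,Z-X\rangle-b_j^{(\ell)}+\gamma\Big)^+.\tag{3}$$

The main case is $\gamma=0$. For use in Section III-C, we allow any margin $0\le\gamma\le\frac12\min_jb_j$. Put

$$f(Z)=\|\lambda(Z)\|,\qquad \mathcal P=\{Z\in\mathcal M: f(Z)=0\},\qquad \delta(Z)=\min_{Y\in\mathcal P}\|Z-Y\|.$$

Then $X\in\mathcal P$, and for $\gamma=0$ the set $\mathcal P$ is the rank-constrained one-bit polyhedron of [10]. We write

$$D=n_1n_2,\qquad d=r(n_1+n_2-r),\qquad m'=mn,\qquad \rho=d/m'.$$

If $r=\min\{n_1,n_2\}$, then $d=D$ and $\mathcal P$ is an ordinary convex polyhedron. We call this the *unconstrained case* and set $\sigma=\infty$. Otherwise we set $\sigma=\sigma_r(X)$. Throughout, we assume

$$n\ge C_0d,\qquad \sigma\ge C_0\rho,\tag{4}$$

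where $C_0$ is a sufficiently large constant depending only on $K$.

### B. Hoffman Constant

The Hoffman constant of $\mathcal P$ is

$$L=\sup_{Z\in\mathcal M\setminus\mathcal P}\frac{\delta(Z)}{f(Z)}.\tag{5}$$

The constant in [13] also takes a supremum over right-hand sides, but the convergence proof there needs only the given one.

For $\mu\in\mathbb R^n$, write $\mathcal A^*\mu=\sum_j\mu_jA_j$ and $\|\mu\|_b=\sum_jb_j|\mu_j|$. Call $\mu$ *admissible at $Z$* if

$$\mu_j\langle A_j,Z-X\rangle\ge\tfrac12b_j|\mu_j|\qquad\text{for all }j.$$

By (3), a constraint that is violated or tight at $Z$ satisfies $-s_j^{(\ell)}\langle A_j,Z-X\rangle\ge b_j/2$. Such constraints with the same index $j$ therefore have the same sign. Any nontrivial nonnegative combination of their outer normals $-s_j^{(\ell)}A_j$ equals $\mathcal A^*\mu$ for a nonzero admissible $\mu$.

In particular, the gradient of $f^2/2$ is $G(Z)=\mathcal A^*\mu(Z)$, where $\mu_j(Z)=-\sum_\ell s_j^{(\ell)}\lambda_j^{(\ell)}(Z)$ is admissible at $Z$. We have

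$$f(Z)\le\|\mu(Z)\|\le\sqrt m\,f(Z),\qquad \langle G(Z),Z-Y\rangle\ge f(Z)^2\quad(Y\in\mathcal P).\tag{6}$$

The last inequality holds because $-s_j^{(\ell)}\langle A_j,Z-Y\rangle\ge\lambda_j^{(\ell)}(Z)$ for each violated constraint.

### C. SVP-RKA and Its Renormalized Version

Choose weights $w_j\ge\|A_j\|_\circ^2$ and put $\Omega=m\sum_jw_j$. A step from $Z\in\mathcal M$ draws $(j,\ell)$ with probability $w_j/\Omega$ and returns

$$Z^+=P_r(Z+H),\qquad H=\frac{s_j^{(\ell)}\lambda_j^{(\ell)}(Z)}{w_j}A_j.\tag{7}$$

We consider two choices. The weights $w_j=\|A_j\|^2$ give SVP-RKA. The weights $w_j=\|A_j\|_\circ^2$ give what we call the *renormalized version*. Adapting the step to the part that survives truncation is an idea familiar from normalized hard thresholding [19]. In the unconstrained case, both choices give RKA.

For either choice and any $Y\in\mathcal P$,

$$\mathbb EH=-\frac{G(Z)}\Omega,\qquad \mathbb E\|H\|_\circ^2\le\frac{f(Z)^2}\Omega,\qquad \|H\|_\circ\le\|Z-Y\|.\tag{8}$$

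The last bound follows from $\lambda_j^{(\ell)}(Z)\le\|A_j\|_\circ\|Z-Y\|$. The convergence rate will be expressed through $q=d/\Omega$.

## III. Theoretical Guarantees

Section III-A determines the Hoffman constant. Section III-B derives the convergence rate, and Section III-C treats exact consistency.

### A. Error Bound Guarantee

**Proposition 1** (*Hoffman constant of the one-bit polyhedron*). *With probability at least $1-Ce^{-cd}$, every $Z\in\mathcal M$ satisfies*

$$f(Z)^2\ge c\,\big(d+mn\min\{\delta(Z),1\}\big)\,\delta(Z)^2.\tag{9}$$

*The reverse inequality, with $C$ in place of $c$, holds whenever $\delta(Z)$ is sufficiently small. If $m=1$, it holds whenever $\delta(Z)\le1$. In particular, $L\asymp d^{-1/2}$.*

The proof rests on the following observation. A thin corner corresponds to a nonnegative combination of tight normals that nearly cancels. Pairing this combination with $Z-X$, as in [16], shows that its coefficients concentrate on the constraints closest to $X$. Only about $\eta d$ constraints have slack below $\eta\rho$, and so few random vectors cannot nearly cancel in dimension $d$.

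For $Z$ of rank $r$, let $\Pi_Z$ and $\Pi'_Z$ project onto its column and row spaces. The normal and tangent projections are

$$N_ZB=(I-\Pi_Z)B(I-\Pi_Z'),\qquad T_ZB=B-N_ZB.$$

In the unconstrained case we put $N_Z=0$ for all $Z$. The range of $T_Z$ has dimension $d$ and consists of matrices of rank at most $2r$, so $\|T_ZB\|\le\|B\|_\circ$.

We use the following sub-Gaussian form of Gordon's escape theorem [20], taken from [21, Theorem 1.1]. Let $B$ be a fixed matrix, let $\Gamma$ have independent entries satisfying our assumptions, and let $S$ be a set of unit vectors. Write $w(S)=\mathbb E\sup_{\mu\in S}\langle g,\mu\rangle$ for a standard Gaussian vector $g$. Then, with probability at least $1-3e^{-u^2}$,

$$\sup_{\mu\in S}\big|\|B\Gamma\mu\|-\|B\|\big|\le C\|B\|_{\rm op}\,(w(S)+u).$$

**Lemma 1.** *There is a constant $C_1\ge1$ such that the following hold with probability at least $1-Ce^{-cd}$. For all $\mu\in\mathbb R^n$ and $t\ge\rho$,*

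$$\|T_X\mathcal A^*\mu\|+C\|\mu\|_b/\rho\ \ge\ \tfrac12\sqrt d\,\|\mu\|,\tag{10}$$

$$\|\mathcal A^*\mu\|_\circ\le C\sqrt{m't}\,\|\mu\|+2\|\mu\|_b/t.\tag{11}$$

*For all $W\in\mathcal W$, $t\ge C_1\rho$ and $\gamma\ge0$,*

$$f(X+tW)^2\ge c\,m'\min\{t,1\}\,t^2.\tag{12}$$

*Finally,*

$$q\asymp\frac{d}{Dm'}\ \text{ for SVP-RKA},\qquad q\asymp\frac1{m'}\ \text{ for the renormalized version}.\tag{13}$$

*Proof:* We begin with two tools. By [22, Lemma 3.1], $\mathcal W$ has a $1/4$-net $\mathcal N$ of size at most $36^{2r(n_1+n_2+1)}\le e^{Cd}$. The difference between a point of $\mathcal W$ and its nearest net point is a sum of two matrices of rank at most $2r$ and norm at most $1/4$. Hence

$$\|B\|_\circ\le2\max_{W\in\mathcal N}\langle B,W\rangle.\tag{14}$$

Next, let $(g_j,\beta_j)$ be independent pairs such that $g_j$ has sub-Gaussian norm at most $C$, $\beta_j\ge0$, and $\Pr\{\beta_j\le u\mid g_j\}\le mu$. For $t>0$, put $Q_t=\sum_j((|g_j|-\beta_j/t)^+)^2$. Then

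$$\sum_jg_j\mu_j\le Q_t^{1/2}\|\mu\|+\frac1t\sum_j\beta_j|\mu_j|,\qquad \mathbb Ee^{cQ_t}\le e^{Cm't}.\tag{15}$$

The first inequality is Cauchy–Schwarz. For the second, the $j$th factor of the expectation is at most

$$1+\mathbb E\big[e^{cg_j^2}\mathbf 1\{\beta_j\le t|g_j|\}\big]\le1+mt\,\mathbb E\big[|g_j|e^{cg_j^2}\big]\le e^{Cmt}.$$

*Proof of (10).* Let $F_j$ be the conditional distribution function of $b_j$ given $A_j$, and put $\beta_j=F_j(b_j)/m$. The $\beta_j$ are independent and uniform on $[0,1/m]$, and they are independent of the sensing matrices. By (2), $\beta_j\le b_j$. For a small constant $\eta>0$, define

$$S=\Big\{\mu:\ \|\mu\|=1,\ \sum_j\beta_j|\mu_j|\le\eta^3\rho\sqrt d\Big\}.$$

Apply (15) with an independent Gaussian vector $g$ and $t=\eta^2\rho$. If $S$ is nonempty, this gives $w(S)\le(\mathbb E_gQ_t)^{1/2}+\eta\sqrt d$. Jensen's inequality gives $\mathbb E\exp(c\,\mathbb E_gQ_t)\le e^{C\eta^2d}$. By Markov's inequality, $w(S)\le C\eta\sqrt d$ with probability at least $1-e^{-\eta^2d}$.

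Condition on $\beta$. Apply the quoted theorem with $B=T_X$, with the vectorized $A_j$ as the columns of $\Gamma$, and with $u=\eta\sqrt d$. For small enough $\eta$, we obtain $\|T_X\mathcal A^*\mu\|\ge\sqrt d/2$ on $S$. A unit vector outside $S$ has $\|\mu\|_b>\eta^3\rho\sqrt d$. This proves (10).

*Proof of (11).* Apply (15) with $g_j=\langle A_j,W\rangle$ and $\beta_j=b_j$. Take a union bound over $W\in\mathcal N$ and $t=2^k\rho$, $k\ge0$, noting that $m't=2^kd$. With probability at least $1-e^{-d}$, we have $Q_t\le Cm't$ in all these cases. Now use (14), rounding $t$ up to the next such scale.

*Proof of (12).* Violations increase with $\gamma$, so take $\gamma=0$. Each $\langle A_j,W\rangle$ has mean zero, variance one and bounded fourth moment. The Paley–Zygmund inequality, applied to its positive part, gives a constant $\alpha\in(0,1)$ with $\Pr\{\langle A_j,W\rangle\ge4\alpha\}\ge2\alpha$. Call $j$ *central* if $|y_j|\le\alpha^{-1/2}$. By Chebyshev's inequality, this fails with probability at most $\alpha$.

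We use Mendelson's small-ball method [23]. For a fixed $J\subseteq[n]$, put

$$\Psi(W)=\sum_{j\in J}\mathbf 1\{j\text{ central}\}\,\phi(\langle A_j,W\rangle),\qquad \phi(u)=\min\Big\{1,\Big(\frac u{2\alpha}-1\Big)^+\Big\}.$$

Then $\mathbb E\Psi(W)\ge\alpha|J|$. Symmetrization with random signs $\varepsilon_j$, the contraction principle and (14) give

$$\mathbb E\sup_{W\in\mathcal W}\big(\mathbb E\Psi(W)-\Psi(W)\big)\le\frac1\alpha\,\mathbb E\Big\|\sum_{j\in J}\varepsilon_jA_j\Big\|_\circ\le C\sqrt{d|J|}.$$

The bounded differences inequality now yields the following statement.

$(\ast)$ If $|J|\ge Cd$, then with probability at least $1-e^{-c|J|}$, every $W\in\mathcal W$ has at least $\alpha|J|/2$ central indices $j\in J$ with $\langle A_j,W\rangle\ge2\alpha$.

Consider the scales $t=2^{-k}\in[C_1\rho/2,1]$. Let $k_j(t)$ count the thresholds $\tau_j^{(\ell)}$ in $(y_j,y_j+\alpha t]$. Given $A_j$ with $j$ central, this count is binomial with mean at least $\nu_t=c_1mt$, for a constant $c_1>0$. We distinguish two cases.

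- For a single scale with $\nu_t<16$, call $j$ *good* if $k_j(t)\ge1$. This has conditional probability at least $1-e^{-\nu_t}\ge p:=\nu_t/17$.
- For all scales with $\nu_t\ge16$ together, call $j$ *good* if $k_j(t)\ge\nu_t/2$ at each of them. By Chebyshev's inequality, this has conditional probability at least $1-\sum_t4/\nu_t\ge p:=1/2$.

In each case, form $J$ using extra randomness. Keep a good central index with probability $p/\Pr\{j\text{ good}\mid A_j\}$, discard the other central indices, and keep a noncentral index with probability $p$. Then $J$ is independent of the sensing matrices, contains each index independently with probability $p$, and all its central indices are good.

With probability at least $1-e^{-pn/8}$, we have $|J|\ge pn/2$. This is large enough for $(\ast)$ when $C_1$ and $C_0$ are large. In either case, each matrix $X+tW$ then violates at least $cm't$ constraints by at least $\alpha t$. The failure probabilities sum to at most $\sum_t2e^{-cm't}+2e^{-cn}\le Ce^{-cd}$. Thus (12) holds at the chosen scales. It extends to all $t\ge C_1\rho$ because $f(X+tW)/t$ is nondecreasing by (3).

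*Proof of (13).* Bernstein's inequality gives $\sum_j\|A_j\|^2\asymp nD$ with probability at least $1-2e^{-cnD}$. Moreover,

$$\|A_j\|_\circ^2\ge\min\Big\{1,\frac{2r}{\min\{n_1,n_2\}}\Big\}\|A_j\|^2\ge\frac dD\|A_j\|^2.$$

By (14), $\mathbb E\exp(c\|A_j\|_\circ^2)\le e^{Cd}$. Hence $\sum_j\|A_j\|_\circ^2\le Cnd$ with probability at least $1-e^{-nd}$. These bounds give (13). ∎

From now on, we fix data for which Lemma 1 holds. By (12), $\mathcal P$ lies within distance $C_1\rho$ of $X$. Therefore $\delta(Z)\le\|Z-X\|\le\delta(Z)+C_1\rho$.

The next lemma collects standard curvature estimates (compare [24]). In the unconstrained case, their left-hand sides vanish.

**Lemma 2.** *If $Y$ and $Z$ have rank $r$, then for every $B$,*

$$\|(N_Z-N_Y)B\|\le\frac{3\|B\|_{\rm op}\|Z-Y\|}{\sigma_r(Y)},\qquad \|N_Z(Z-Y)\|_\star\le\frac{\|Z-Y\|^2}{\sigma_r(Y)}.\tag{16}$$

*If $\|H\|_\circ<\sigma_r(Z)$, then*

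$$P_r(Z+H)=Z+T_ZH+R,\qquad \|R\|\le10\|H\|_\circ^2/\sigma_r(Z).\tag{17}$$

*Proof:* Put $E=Y-Z$. We have $(I-\Pi_Z)\Pi_Y=(I-\Pi_Z)EY^\dagger$, where $Y^\dagger$ is the pseudoinverse. Since the projectors have equal rank, $\|\Pi_Z-\Pi_Y\|\le\sqrt2\|E\|/\sigma_r(Y)$. The same holds for the row spaces, which gives the first bound. The second follows from $N_ZZ=0$ and $N_ZY=N_Z(YY^\dagger Y)=N_Z(EY^\dagger E)$.

Let $Z'=P_r(Z+H)$, which has rank $r$. Optimality gives $\|Z'-Z\|^2\le2\langle H,Z'-Z\rangle$, so $\|Z'-Z\|\le2\|H\|_\circ$. Since $Z+H-Z'=N_{Z'}(Z+H)$, we have $R=(N_Z-N_{Z'})H-N_{Z'}Z$. Apply (16). ∎

We can now show that tight or violated normals behave like orthogonal vectors when they are combined with nonnegative coefficients.

**Lemma 3.** *If $\mu$ is admissible at $Z\in\mathcal M$, then*

$$\|\mathcal A^*\mu\|_\circ\le C\sqrt{d+m'\delta(Z)}\;\|\mu\|.\tag{18}$$

*If also $\|Z-X\|\le2C_1\rho$, then, for a constant $c_2>0$,*

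$$\|T_Z\mathcal A^*\mu\|\ge c_2\sqrt d\,\|\mu\|.\tag{19}$$

*Proof:* Put $B=\mathcal A^*\mu$ and $E=Z-X$. Admissibility gives

$$\|\mu\|_b\le2\langle B,E\rangle\le2\|B\|_\circ\|E\|.$$

In (11), choose $t=\rho+8\|E\|$. The last term is then at most $\|B\|_\circ/2$, and (18) follows.

Now suppose $\|E\|\le2C_1\rho$. Outside the unconstrained case, (4) ensures that $Z$ has rank $r$. By (18), $\|B\|_{\rm op}\le C\sqrt d\|\mu\|$. Split $\langle B,E\rangle$ into its tangent and normal parts at $Z$ and use (16):

$$\frac{\|\mu\|_b}\rho\le C\|T_ZB\|+C\frac\rho\sigma\sqrt d\,\|\mu\|.$$

The first bound in (16) also gives $\|T_XB\|\le\|T_ZB\|+C(\rho/\sigma)\sqrt d\|\mu\|$. Substituting both bounds into (10), we obtain

$$\tfrac12\sqrt d\,\|\mu\|\le C\|T_ZB\|+C\frac\rho\sigma\sqrt d\,\|\mu\|.$$

For large $C_0$, the last term is absorbed by the left-hand side. ∎

*Proof of Proposition 1:* If $\|Z-X\|\ge C_1\rho$, then (9) follows from (12), because $\|Z-X\|\ge\max\{\rho,\delta(Z)\}$ and $\rho\le1$.

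Suppose $\|Z-X\|<C_1\rho$. It suffices to show $f(Z)\ge a\delta(Z)$, where $a=c_2\sqrt d/2$. We use the standard slope argument [25]. Assume the contrary, and let $Y$ minimize $f(Y)+a\|Y-Z\|$ over $\mathcal M$. Then

$$\|Y-Z\|\le f(Z)/a<\delta(Z),$$

so $f(Y)>0$ and $\|Y-X\|\le2C_1\rho$.

The gradient of $f$ at $Y$ is $G(Y)/f(Y)$. By (6) and (19), its tangent component has norm at least $2a$. Let $V$ be the unit tangent matrix opposite to this component. By (17), the curve $P_r(Y+tV)$ has velocity $V$ at $t=0$. Along it, $f$ initially decreases at rate at least $2a$, while the penalty increases at rate at most $a$. This contradicts minimality and proves (9).

For the reverse inequality, take a nearest point of $\mathcal P$ in (6) and apply (18):

$$f(Z)^2\le\|G(Z)\|_\circ\,\delta(Z)\le C\sqrt{d+m'\delta(Z)}\;\|\mu(Z)\|\,\delta(Z).$$

If at most one threshold is violated for each $j$, then $\|\mu(Z)\|=f(Z)$ and the claim follows. This always holds for $m=1$. It also holds when $\delta(Z)$ is small. Indeed, if two thresholds with the same $j$ are violated, one violation exceeds the gap between them, whereas each violation is at most $\|A_j\|\delta(Z)$.

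Finally, $\mathcal M$ is connected and $\mathcal P$ is compact, so there are infeasible points with arbitrarily small $\delta$. Hence $L\asymp d^{-1/2}$. ∎

### B. Sharp Convergence Guarantee for SVP-RKA

Let $X_0,X_1,\dots$ be the iterates of (7) for either choice of weights, and put $\delta_i=\delta(X_i)$. Probabilities and expectations in this subsection refer only to the choices made by the algorithm. The starting point $X_0\in\mathcal M$ may depend on the data.

**Proposition 2** (*Linear rate*). *On the event of Lemma 1, the following hold, with $q$ as in (13).*

*(i) There is a neighborhood $\mathcal U$ of $\mathcal P$ in $\mathcal M$ such that, for every $X_0\in\mathcal U$ and every $i$,*

$$c\,(1-Cq)^i\,\delta_0\ \le\ \mathbb E\delta_i\ \le\ (1-cq)^i\,\delta_0.\tag{20}$$

*In the unconstrained case, the upper bound holds for every $X_0$.*

*(ii) Let $\delta_*=\min\{1,c_3\sigma/\sqrt m\}$ for a small constant $c_3$, and suppose $0<\delta_0\le\delta_*$. The event $\mathcal E$ that $\delta_i\le\delta_*$ for all $i$ has probability at least $1-\delta_0^2/\delta_*^2$, and probability one in the unconstrained case. Moreover,*

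$$\big(\mathbb E[\delta_i^2\mathbf 1_{\mathcal E}]\big)^{1/2}\le\frac{\rho}{(1+\rho/\delta_0)(1+cq)^i-1}.\tag{21}$$

*Proof:* *One step.* Let $Z\in\mathcal M$ and $Y\in\mathcal P$ satisfy $\Delta:=\|Z-Y\|\le\sigma/8$. In the constrained case, (4) gives $\sigma_r(Y),\sigma_r(Z)\ge\sigma/2$. Expand the square using (17) and $\|H\|_\circ\le\Delta$:

$$\|Z^+-Y\|^2\le\Delta^2+2\langle Z-Y,T_ZH\rangle+(1+C\Delta/\sigma)\|H\|_\circ^2.\tag{22}$$

Suppose $\delta=\delta(Z)\le\delta_*$ and choose $Y$ nearest to $Z$. Write $f=f(Z)$ and $G=G(Z)$. Taking expectations and using (6), (8) and (16) gives

$$\mathbb E\,\delta(Z^+)^2\le\delta^2-\frac1\Omega\Big[(1-C\delta/\sigma)f^2-4\|G\|_{\rm op}\,\delta^2/\sigma\Big].$$

By (18), (6) and (9),

$$\|G\|_{\rm op}\,\delta\le C\sqrt m\,f\,\sqrt{d+m'\delta}\;\delta\le C\sqrt m\,f^2.$$

For small $c_3$, the bracket is therefore at least $f^2/2$. Another use of (9) yields

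$$\mathbb E\,\delta(Z^+)^2\le\delta^2-cq\,(1+\delta/\rho)\,\delta^2.\tag{23}$$

In the unconstrained case there are no curvature terms, and each step is a projection onto a half-space containing $\mathcal P$. Thus, for every $Z$, we have $\delta(Z^+)\le\delta$ and $\mathbb E\delta(Z^+)^2\le\delta^2-f^2/\Omega\le(1-cq)\delta^2$. This is the argument of [13], and it proves the assertions specific to that case.

*Proof of (ii).* We use a stopping time, as in the analysis of Kaczmarz phase retrieval [26]. Let $\theta$ be the first $i$ with $\delta_i>\delta_*$. By (23), $\delta^2_{\min\{i,\theta\}}$ is a supermartingale. Hence $\Pr\{\theta<\infty\}\le\delta_0^2/\delta_*^2$.

Put $v_i=(\mathbb E[\delta_i^2\mathbf 1\{\theta>i\}])^{1/2}$. Jensen's inequality and (23) give, after adjusting $c$,

$$v_{i+1}\le v_i\big(1-cq(1+v_i/\rho)\big).$$

As long as $v_{i+1}>0$, this implies $1+\rho/v_{i+1}\ge(1+cq)(1+\rho/v_i)$. Iteration gives (21).

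*An invariant neighborhood.* Choose $0<\epsilon_0\le\min\{\rho,\delta_*\}$ so small that $\delta(Z)\le\epsilon_0$ implies $\|\mu(Z)\|=f(Z)$ and $20\|G(Z)\|\le\sigma$.

Fix $\widehat Z\in\mathcal P$. By (19), no nontrivial nonnegative combination of the tight normals at $\widehat Z$ has zero tangent component. Gordan's theorem of the alternative gives a unit tangent matrix $V$ with $s_j^{(\ell)}\langle A_j,V\rangle>0$ for every tight constraint. For small $\epsilon$, the matrix

$$Y=P_r(\widehat Z+\epsilon V)=\widehat Z+\epsilon V+O(\epsilon^2)$$

therefore satisfies every constraint with slack at least $a\epsilon$, where $a>0$ does not depend on $\epsilon$.

Let $Z\in\mathcal M$ satisfy $\|Z-Y\|<2\epsilon$, and consider a step with violation $\lambda>0$. Then $\langle Z-Y,H\rangle\le-\lambda(\lambda+a\epsilon)/w_j$ and $\|H\|_\circ^2\le\lambda^2/w_j$. For small $\epsilon$, (22) and (16) give

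$$\|Z^+-Y\|^2-\|Z-Y\|^2\le\frac\lambda{w_j}\Big(-2a\epsilon+\frac{16\|A_j\|_{\rm op}\,\epsilon^2}\sigma\Big)\le0.$$

Thus the open ball in $\mathcal M$ of radius $2\epsilon$ around $Y$ contains $\widehat Z$, and the algorithm never leaves it. Take $2\epsilon\le\epsilon_0$, and let $\mathcal U$ be the union of these balls over $\widehat Z\in\mathcal P$.

*Proof of (i).* Since $\mathcal U$ is invariant, the upper bound follows from (23). For the lower bound, take $Z\in\mathcal U\setminus\mathcal P$. The function $f$ is convex on the whole matrix space, so (8) and (17) give

$$\mathbb Ef(Z^+)\ge f+\frac{\langle G,\mathbb E[Z^+-Z]\rangle}f\ge f-\frac{\|T_ZG\|^2}{\Omega f}-\frac{20\|G\|f}{\Omega\sigma}.$$

By (18), $\|T_ZG\|^2\le Cdf^2$. The last term is at most $f/\Omega$. Hence $\mathbb Ef(Z^+)\ge(1-Cq)f(Z)$, which is also true on $\mathcal P$. Here $1-Cq>0$ by (4) and (13). Iterate this inequality and use $f\asymp\sqrt d\,\delta$ on $\mathcal U$. ∎

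The right-hand side of (21) is at most both $\rho/(cqi)$ and $(1+cq)^{-i}\delta_0$. For the renormalized version, it reaches the resolution $\rho$ after $O(mn)$ steps. Each further pass of $mn$ steps reduces it by a constant factor.

### C. Consistent Reconstruction Guarantee

A small margin turns linear convergence into exact consistency.

**Proposition 3** (*Exact consistency*). *Let $0<\epsilon<1/3$ and $\gamma=\epsilon/(2mn)$. Run the renormalized version from any $X_0\in\mathcal M$ with $\|X_0-X\|\le\sqrt\epsilon\,\delta_*$, or from $X_0=0$ in the unconstrained case. If*

$$i\ge C\,mn\log(d/\epsilon),$$

*then, with probability at least $1-3\epsilon-Ce^{-cd}$ over the data and the algorithm, $X_i$ has rank at most $r$, reproduces all $mn$ bits, and satisfies $\|X_i-X\|\le Cd/(mn)$.*

*Proof:* By (2), the condition $\gamma\le\frac12\min_jb_j$ fails with probability at most $\epsilon$. Assume that it holds, together with Lemma 1, and let $\delta$ refer to the polyhedron with margin $\gamma$.

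If $Z\in\mathcal M$ does not reproduce bit $(j,\ell)$, then $\gamma\le\lambda_j^{(\ell)}(Z)\le\|A_j\|_\circ\delta(Z)$. The $j$th coordinate vector, with the appropriate sign, is admissible at $Z$. When $\delta(Z)\le\rho$, (18) therefore gives $\|A_j\|_\circ\le C\sqrt d$. In all cases,

$$\delta(Z)\ge\min\{\rho,c\gamma/\sqrt d\}\ge c\,\epsilon\rho\,d^{-3/2}.$$

If $\delta_0=0$, the iterates are constant and already consistent. Otherwise, $\mathcal E$ fails with probability at most $\epsilon$. By (21) and Markov's inequality, the probability that $\mathcal E$ holds and $X_i$ is inconsistent is at most

$$\frac{Cd^3}{\epsilon^2\big((1+cq)^i-1\big)^2}\le\epsilon.$$

The error bound follows from (12) with $\gamma=0$. ∎

In the unconstrained case with $m=1$, a point of the one-bit polyhedron is thus found in $O(nd\log(d/\epsilon))$ arithmetic operations. This is within a logarithmic factor of the cost of reading the sensing matrices.

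## IV. Comparison With Earlier Bounds

The table lists the order of the relative decrease per step near the feasible set. The comparison is analytical, and we report no simulations.

| Method | Decrease per step |
|---|---|
| Rate stated in [10], for $n\ge Cn_1n_2$ | $1/(n_1n_2)$ |
| RKA, for $n\ge Cn_1n_2$ | $1/(mn)$ |
| SVP-RKA | $d/(n_1n_2mn)$ |
| Renormalized version | $1/(mn)$ |

By the lower bound in (20), the rate in the first row cannot hold for the distance to the polyhedron once $mn/d$ is large. It is too fast by this oversampling factor. Adding threshold sequences leaves the scaled condition number unchanged, but it slows the final phase in proportion to $m$. The analysis in [10] also treats $P_r$ as nonexpansive, although $P_1$ is discontinuous at the $2\times2$ identity. Estimate (17) replaces that step.

Bounds based on the largest single violation, including Robinson's, cannot give Proposition 1. In the unconstrained case with $\gamma=0$, fix a unit matrix $W$ and put $Z=X+2C_1\rho W$, so that $\delta(Z)\ge C_1\rho$. By (2), the expected number of violated indices $j$ with $|\langle A_j,W\rangle|>u$ is at most $Cde^{-cu^2}$. With probability at least $1-1/d$, every violation at $Z$ is therefore at most $C\rho\sqrt{\log d}$. Any inequality $\delta\le L'\max_{j,\ell}\lambda_j^{(\ell)}$ then requires $L'\ge c/\sqrt{\log d}$. Using $L'$ in place of $L$ loses a factor of order at least $d/\log d$ in the RKA rate.

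Compared with [6], Proposition 3 gives exact consistency and an error without logarithmic factors. On the other hand, it concerns a fixed signal, and under a rank constraint it needs a warm start and the lower bound on $\sigma_r(X)$ in (4). We have not determined the Hoffman constant when that lower bound fails.

The restriction to a fixed signal is necessary in Proposition 1. Consider the unconstrained Gaussian model with $m=1$ and fixed $d\ge2$, and let $\eta>0$. With positive probability, a given pair of hyperplanes has normals of length at most $2$ and crosses inside the unit ball at an angle below $\eta$. As $n\to\infty$, such a pair exists with probability tending to one. Choose a point of their intersection inside the ball and on no other hyperplane, and place the signal nearby in the thin wedge. Its polyhedron agrees locally with the wedge. Moving outward along the bisector shows that $L\ge1/(2\eta)$.

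## V. Summary

For a fixed signal satisfying (4), the Hoffman constant of the one-bit polyhedron is of order $d^{-1/2}$ with high probability, whatever the number of sensing matrices and threshold sequences. This determines the linear rates of RKA and SVP-RKA up to constants in the exponent. Normalizing each step by the $2r$ leading singular values of the sensing matrix speeds up SVP-RKA by a factor of order $n_1n_2/d$. With a small margin and a warm start, the resulting method finds an exactly consistent low-rank matrix in $O(\log d)$ passes.
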